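# Clearing the same market repeatedly: a ratio below 4/3 for three-way barter exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unweighted barter exchange problem with cycles of length at most 3 and no chains. The task is to cover as many vertices of a digraph as possible by disjoint 2-cycles and 3-cycles. We ask whether a clearing algorithm can gain by deleting the arcs of the solution it has found and clearing the same vertices again.

It can. We first give a local search algorithm with ratio $\frac43+\epsilon$, whose guarantee improves when its cycles share pairs of vertices with those of an optimal solution. We then run it repeatedly, deleting arcs after each run. Either one run has ratio below $\frac43$, or the runs can be combined into a solution that does. The result is a deterministic polynomial-time algorithm with ratio $\frac43-\epsilon_0$, for an absolute but extremely small constant $\epsilon_0>0$. It applies to every family of sets of size 2 or 3, and hence to 3-dimensional matching.

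## 1 Introduction

In a kidney exchange, patients with willing but incompatible donors trade donors along cycles. The operations on a cycle are performed simultaneously, so programs usually allow only cycles of length 2 or 3. Maximizing the number of transplants is then NP-hard [Abraham et al., 2007] and APX-hard [Biró et al., 2009].

Luo, Tang, Wu and Zeng [2016] call this problem Max-Size-3-Exchange. They give an inapproximability factor of $\frac{698}{697}$, a greedy algorithm with ratio 3, and a heuristic that improves a maximum matching by matching its vertices a second time. Their greedy algorithm deletes the *vertices* of the cycles it takes. Suppose that, having found a complete solution, we instead delete its *arcs* and solve again on the same vertices. The optimum can only decrease. Are the later solutions of any use?

We show that they improve the worst-case ratio. The best ratio we know to have been stated for this particular problem is $\frac{16}{9}+\epsilon$ [Maiti and Dey, 2022]. Algorithms for weighted 3-set packing also apply, with ratio $1.786$ [Thiery and Ward, 2023] and recently below $\sqrt3$ [Tong and Xu, 2026]. When there are no 2-cycles, local search gives $\frac43+\epsilon$ [Cygan, 2013], and the analysis of that search is tight [Fürer and Yu, 2014].

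### 1.1 Our contribution

1. We give a $(\frac43+\epsilon)$-approximation for Max-Size-3-Exchange. Its guarantee has an extra term that counts the optimal cycles sharing two vertices with a computed cycle (Theorem 3).
2. We show how to combine a large constant number of solutions when no two of their cycles share two vertices. The result exceeds their average size whenever that average is a fixed fraction, below $\frac78$, of the optimum (Theorem 4).
3. We deduce a deterministic polynomial-time $(\frac43-\epsilon_0)$-approximation (Theorem 5). The same ratio follows for unweighted 3-set packing and 3-dimensional matching.

The first result says that when local search is nearly as bad as its guarantee, its arcs can be deleted at almost no cost to the optimum. Repeated bad runs therefore supply the input that the second result needs. The constant $\epsilon_0$ is tiny and the degree of the polynomial is huge, so the result concerns the approximation threshold and is not a practical method.

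Several ingredients are borrowed. Improvements of logarithmic size go back to Berman and Fürer [1994]. Finding them by colour coding is due to Sviridenko and Ward [2013] and Cygan [2013], and our search is a version of Cygan's. Neuwohner [2023] obtains ratio $\frac43+\epsilon$ for a related problem in which sets of size 2 and 3 have weights 1 and 2. Our rounding is the nibble of Rödl [1985], and its special case $x=z$ below recovers a known theorem on fractional matchings [Kahn, 1996]. What we add is the inequality of Theorem 3, the repeated deletion, and a first nibble step drawn from a different fractional solution.

Two further recent preprints treat general $k$-set packing: [Taziki and Zenklusen, 2026] and [arXiv:2612.07662]. We have not been able to compare their exact bounds at $k=3$ with ours. In particular, we claim no priority over them for the case in which all sets have size 3. Our proofs use neither.

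## 2 Preliminary

### 2.1 The exchange problem

Let $V$ be a set of $n\ge2$ vertices, and let $\mathcal C$ be a family of subsets of size 2 or 3, called *cycles*. In Max-Size-3-Exchange these are the vertex sets of the directed 2-cycles and 3-cycles. All our results hold for arbitrary $\mathcal C$.

An *exchange* is a family $X\subseteq\mathcal C$ of disjoint cycles. Its *size* is $w(X)=\sum_{e\in X}|e|$, and $\mathrm{OPT}$ is the largest size of an exchange. An algorithm has ratio $\alpha$ if it always returns size at least $\mathrm{OPT}/\alpha$.

Two cycles *overlap* if they share at least two vertices, so equal cycles overlap. A cycle overlaps an exchange $A$ if it overlaps a member of $A$. We write $\mathrm{ov}(O,A)$ for the number of cycles of $O$ that overlap $A$.

For a nonnegative vector $z$ indexed by $\mathcal C$ and distinct vertices $u,v$, put
$$z(v)=\sum_{e\ni v}z_e,\qquad z(u,v)=\sum_{e\ni u,v}z_e,\qquad w(z)=\sum_e|e|z_e=\sum_vz(v).$$
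We call $z$ a *fractional exchange* if every $z(v)\le1$. We call it *$\eta$-thin* if every $z(u,v)\le\eta$.

### 2.2 Two known tools

Logarithms are to base 2.

**Theorem 1 (Berman and Fürer, 1994).** *Let $s$ be a positive integer. A multigraph with $N\ge2$ nodes and at least $(1+\frac1s)N$ edges has a set of at most $4s\log N$ nodes that spans more edges than nodes.*

**Theorem 2 (Alon, Yuster and Zwick, 1995).** *In time $2^{O(K)}\mathrm{poly}(n)$ one can list colourings $V\to\{1,\dots,K\}$ such that, for every set of at most $K$ vertices, some listed colouring is injective on that set.*

## 3 Algorithm I via local search

**Theorem 3.** *For every fixed $\epsilon\in(0,1)$, a deterministic polynomial-time algorithm finds an exchange $A$ such that every exchange $O$ satisfies*
$$3w(O)+2\,\mathrm{ov}(O,A)\le(4+\epsilon)\,w(A).$$

**Proof.** Let $s=\lceil21/\epsilon\rceil$.

**Construction:** Let $A$ be the current exchange. For a cycle or an exchange $X$, let $N(X)$ be the set of cycles of $A$ that share a vertex with it. An exchange $X$ is an *improvement* if $w(X)>w(N(X))$. In that case $(A\setminus N(X))\cup X$ is a larger exchange.

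An improvement $X$ is *simple* if $|X|\le108s^2\log n$ and there is a tree whose nodes carry *bags* $S\subseteq A$ with the following properties:

- every bag has at most $27s$ members;
- the bags containing any given member of $A$ form a subtree, possibly empty;
- for each $e\in X$, some bag contains $N(e)$.

We describe a search that returns an improvement whenever a simple one exists. The algorithm starts with $A=\emptyset$ and applies improvements until the search returns none. There are at most $n$ improvements.

**The search:** Take $K=\lceil1296s^2\log n\rceil$ and try each colouring $\chi$ from Theorem 2. A *state* is a triple $(S,P,Q)$, where $S\subseteq A$, $|S|\le27s$, and $P,Q$ are sets of colours. Starting from $(\emptyset,\emptyset,\emptyset)$, generate all states reachable by these rules.

1. Add $a\in A\setminus S$ to $S$ and add $\chi(a)$ to $Q$, provided $\chi$ is injective on $a$ and $\chi(a)\cap Q=\emptyset$.
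2. Remove a member of $S$.
3. For a cycle $e$ with $N(e)\subseteq S$, add $\chi(e)$ to $P$, provided $\chi$ is injective on $e$ and $\chi(e)\cap P=\emptyset$.
4. From $(S,P_1,Q_1)$ and $(S,P_2,Q_2)$ form $(S,P_1\cup P_2,Q_1\cup Q_2)$, provided $P_1\cap P_2=\emptyset$ and every colour in $Q_1\cap Q_2$ occurs on a cycle of $S$.

There are at most $(n+1)^{27s}4^K$ states, so this takes polynomial time.

With each state store one witness $X'$, consisting of the cycles used by rule 3 in its derivation. By induction, $X'$ is an exchange whose vertices are coloured bijectively by $P$, and
$$w(N(X')\cup S)\le|Q|.$$
For rule 4, the left side is at most $|Q_1|+|Q_2|-w(S)\le|Q_1\cup Q_2|$. The other rules are immediate. Hence a state with $|P|>|Q|$ yields an improvement.

Suppose that a simple improvement $X$ exists. Intersect its bags with $N(X)$, root the tree, and assign each $e\in X$ to one bag containing $N(e)$. The cycles of $X\cup N(X)$ have at most $12|X|\le K$ vertices, so some $\chi$ is injective on them.

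Working upwards, we generate a state for each tree node. Its $S$ is the bag, its $P$ holds the colours of the cycles assigned in the subtree, and its $Q$ holds the colours of all bags in the subtree. Rules 1 and 2 turn each child's bag into the parent's bag, rule 4 joins the children, and rule 3 adds the assigned cycles. The subtree property ensures the conditions in rules 1 and 4. At the root, $|P|=w(X)>w(N(X))=|Q|$.

The final $A$ therefore has no simple improvement. Fix an exchange $O$. Each $o\in O$ meets a cycle of $A$, since otherwise $\{o\}$ is a simple improvement. Thus $|X|\le3|N(X)|$ for all $X\subseteq O$. Using a single bag, we obtain
$$w(X)\le w(N(X))\qquad\text{whenever }X\subseteq O\text{ and }|N(X)|\le27s.\tag{1}$$

**Clusters:** The following construction is used only in the analysis. A *cluster* $C$ consists of a nonempty $A_C\subseteq A$ and a set $O_C\subseteq O$ with $N(O_C)\subseteq A_C$. Its *deficit* is
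$$d(C)=w(A_C)-w(O_C).$$
It is *small* if $|A_C|<s$, and *large* otherwise. A cycle *touches* $C$ if it meets a cycle of $A_C$. A cycle of $O$ is *loose* if it belongs to no $O_C$.

Begin with the clusters $(\{a\},\emptyset)$ for $a\in A$. Repeat the following step as long as possible. If a loose cycle $o$ touches only small clusters, and their deficits sum to at most $|o|+3$, merge those clusters and $o$ into one cluster.

Throughout, the sets $A_C$ partition $A$, and every cluster has $|A_C|<3s$ and $d(C)\le3$. By (1), also $d(C)\ge0$.

Let $p(C)$ be the number of vertices covered by $A_C$ but not by $O_C$. Put $\mathrm{ov}(C)=\mathrm{ov}(O_C,A)$ and
$$\varphi(C)=3p(C)+3\,\mathrm{ov}(C)-d(C)-w(A_C).$$
We claim that
$$\varphi(C)\le3,\quad\text{with equality only if all cycles of }A_C\cup O_C\text{ have size }3.\tag{2}$$
An initial cluster has $\varphi=|a|$. Suppose that $o$ merges $C_1,\dots,C_j$ and has $t$ vertices in their $A$-cycles. Let $b=1$ if $o$ overlaps $A$, and $b=0$ otherwise. Then $t\ge j+b$, and the new cluster has
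$$\varphi=\sum_i\varphi(C_i)-3t+3b+|o|\le\sum_i(\varphi(C_i)-3)+|o|.$$
This proves (2) by induction.

**Loose cycles:** Consider the final clusters. Let $\ell\le|A|/s$ be the number of large ones. Call a cluster *free* if it is small and has deficit 0.

Let $D$ consist of the loose cycles $o$ that touch exactly one large cluster, and for which the small clusters touched have total deficit less than $|o|$. Then
$$|D|\le3\ell.\tag{3}$$
Otherwise four cycles of $D$ touch the same large cluster. Together they touch at most nine clusters. Let $X$ consist of the four cycles and the sets $O_C$ of those clusters. Deficits are nonnegative, and the large cluster has deficit at most 3. Hence $w(X)-w(N(X))\ge4-3$, contrary to (1).

Let $R$ be the set of remaining loose cycles. Call $o\in R$ *special* if it has one of these types:

- (i) it has a vertex not covered by $A$;
- (ii) it overlaps $A$;
- (iii) it touches a free cluster.

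A special cycle $o$ touches at most $|o|-1$ clusters that are not free. Since $3(|o|-1)\le|o|+3$ and $o$ was not merged, it touches a large cluster. If it touches only one large cluster, then the small clusters it touches have total deficit at least $|o|$, because $o\notin D$.

It follows that every special cycle has size 3 and touches exactly two non-free clusters, each of which is large or has deficit 3. Two of its vertices account for these clusters. The third is uncovered by $A$, lies in one of the same two clusters, or lies in a free cluster. So the three types are mutually exclusive. A cycle of type (i) has exactly one uncovered vertex, and a cycle of type (iii) touches exactly one free cluster.

**Counting:** Let $m_1$ and $m_2$ be the numbers of special cycles of types (i) and (ii). Let $r(C)\le p(C)$ be the number of vertices covered by both $A_C$ and $R$. Then
$$w(O)\le\sum_C\big(w(O_C)+r(C)\big)+m_1+3|D|,$$
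$$\mathrm{ov}(O,A)\le\sum_C\mathrm{ov}(C)+m_2+|D|.$$
Consequently,
$$3w(O)+2\,\mathrm{ov}(O,A)-4w(A)\le\sum_C\sigma(C)+3m_1+2m_2+11|D|,\tag{4}$$
where
$$\sigma(C)=3r(C)+2\,\mathrm{ov}(C)-3d(C)-w(A_C)\le\varphi(C)-2d(C).$$
By (2), $\sigma(C)\le3$ for every cluster. Three cases have better bounds.

- If $d(C)=3$, then $\sigma(C)\le-3$.
- If $d(C)\in\{1,2\}$, then $C$ contains a cycle of size 2. So $\varphi(C)\le2$ and $\sigma(C)\le0$.
- If $C$ is free and $r(C)=0$, then $\sigma(C)=2\,\mathrm{ov}(C)-w(A_C)\le0$, since each overlapping cycle uses at least two vertices of $A_C$.

Let $n_0$ count the free clusters with $r(C)>0$, and let $n_3$ count the small clusters of deficit 3. Then $\sum_C\sigma(C)\le3\ell+3n_0-3n_3$. With $m=m_1+m_2+n_0$, inequalities (3) and (4) give
$$3w(O)+2\,\mathrm{ov}(O,A)-4w(A)\le3(m-n_3)+36\ell.\tag{5}$$

**Approximation ratio:** Form a multigraph $\Gamma$ whose nodes are the large clusters and the small clusters of deficit 3. Its edges are all special cycles of types (i) and (ii), together with one cycle of type (iii) for each free cluster counted by $n_0$. Each edge joins the two non-free clusters it touches. Thus $\Gamma$ has $\ell+n_3$ nodes, $m$ edges and no loops. Every free cluster is touched by at most one edge of $\Gamma$.

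Suppose that $m>(1+\frac1s)(\ell+n_3)$. By Theorem 1, $\Gamma$ has a connected subgraph with $h\le4s\log n$ nodes and more than $h$ edges. Keep a spanning tree of it and two further edges. Let $X$ consist of these $h+1$ cycles and the sets $O_C$ of all clusters they touch. These clusters are the $h$ nodes and at most $h+1$ free clusters. Therefore
$$w(X)-w(N(X))\ge3(h+1)-3h>0,$$
$$|X|\le3|N(X)|\le9s(2h+1)\le108s^2\log n.$$

Root the spanning tree. In the bag of a node, put the $A$-cycles of that node, of its parent, and of the free cluster touched by its parent edge, where these exist. Add to every bag the $A$-cycles of the at most six clusters touched by the two further edges. Each bag uses at most nine clusters, and the other two bag conditions hold by construction. So $X$ is a simple improvement, a contradiction.

Hence $m\le\ell+n_3+|A|/s$. The right side of (5) is then at most
$$39\ell+\frac{3|A|}s\le\frac{42|A|}s\le\frac{21\,w(A)}s\le\epsilon\,w(A).\qquad\blacksquare$$

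## 4 Combining exchanges without overlaps

Call exchanges $A_1,\dots,A_T$ *separated* if no cycle of $A_i$ overlaps a cycle of $A_j$ for $i\ne j$.

**Theorem 4.** *For every fixed $\gamma\in(0,1)$ there is an integer $T$ with the following property. Given $T$ separated exchanges of average size $a$, one can compute in deterministic polynomial time an exchange of size at least*
$$\tfrac7{192}\,\mathrm{OPT}+\big(\tfrac{23}{24}-\gamma\big)a.$$

Apart from $\gamma$, this bound is a convex combination of $\frac78\mathrm{OPT}$ and $a$.

The idea is as follows. Deleting a random $\delta$ fraction of the vertices destroys about a $3\delta$ fraction of one exchange made of 3-cycles. A thin fractional exchange loses only about a $\delta$ fraction, because its surviving cycles can be scaled up. The next lemma uses the deleted vertices for cycles drawn from a second fractional exchange, which need not be thin.

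**Lemma 1.** *Let $0<\delta\le\frac1{10}$, $\theta>0$ and $0\le\lambda\le1$ be rational, and put $q=1-\delta$. Let $x$ and $z$ be rational fractional exchanges, where $z$ is $\theta^2$-thin. In deterministic polynomial time one can find an exchange $P$ in the support of $x$, and a $(\theta/q)^2$-thin fractional exchange $z'$ in the support of $z$, such that $z'$ uses no vertex of $P$ and*
$$w(P)+\lambda w(z')\ge\delta(1-3\delta)\,w(x)+\lambda(q-6\theta)\,w(z).$$

**Proof.** We give a random construction and then derandomize it.

**Construction:** Mark each cycle $e$ independently with probability $\delta x_e$. A given vertex lies in no marked cycle with probability at least $q$. Mark the vertices independently as well, and call a vertex *alive* if it is unmarked and lies in no marked cycle. Choose the vertex probabilities so that every vertex is alive with probability exactly $q$.

Let $P$ consist of the marked cycles that meet no other marked cycle. A union bound gives
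$$\mathbb E\,w(P)\ge\delta(1-3\delta)w(x).$$

Let $I_S$ indicate that all vertices of $S$ are alive. Its expectation is the product of the probabilities of being unmarked, taken over the vertices of $S$ and the cycles meeting $S$. Hence $\mathbb EI_S\ge q^{|S|}$. Define
$$y_e=\frac{q\,z_e\,I_e}{\mathbb EI_e}.$$
Then $\mathbb Ey_e=qz_e$ and $y_e\le z_e/q^2$. So $y$ is $(\theta/q)^2$-thin, and it uses no vertex of $P$. However, some loads $y(v)$ may exceed 1.

**Loads:** Condition on $v$ being alive. The remaining marks are still independent. The conditional mean of $y(v)$ is $z(v)$, because $y(v)=0$ when $v$ is not alive.

Let $e$ and $f$ contain $v$. If they share another vertex, we bound the conditional covariance of $I_e$ and $I_f$ by 1. Otherwise the only marks on which both still depend belong to cycles that avoid $v$ and meet both $e-v$ and $f-v$. Let $\rho$ be the probability that none of these cycles is marked. Conditionally, $\mathbb EI_e\,\mathbb EI_f=\rho\,\mathbb E[I_eI_f]$, and so
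$$\mathrm{Cov}(I_e,I_f)\le1-\rho\le\delta\sum_{u\in e-v}\ \sum_{u'\in f-v}x(u,u').$$
Since $\sum_{u'\ne u}x(u,u')\le2$, for each fixed $e\ni v$ we get
$$\sum_{f\ni v}z_f\,\mathrm{Cov}(I_e,I_f)\le\sum_{u\in e-v}\Big(z(v,u)+\delta\sum_{u'\ne u,v}x(u,u')\,z(v,u')\Big)\le(2+4\delta)\theta^2.$$
The bounds used for the covariances are nonnegative, and the coefficient of $I_e$ in $y(v)$ is at most $z_e/q^2$. As $\delta\le\frac1{10}$, it follows that
$$\mathrm{Var}\big(y(v)\mid v\text{ alive}\big)\le\frac{(2+4\delta)\theta^2}{q^4}\,z(v)\le4\theta^2z(v).\tag{6}$$

Now remove the conditioning and put
$$\pi_v=\theta\,y(v)+\frac{I_{\{v\}}\,(y(v)-z(v))^2}{4\theta}.$$
The inequality $t\le\theta+t^2/(4\theta)$ shows that $\pi_v\ge\max\{0,y(v)-1\}$. By (6), $\mathbb E\pi_v\le2\theta z(v)$.

Visit the vertices in turn. Whenever a load exceeds 1, lower the values of cycles through that vertex until the load is 1. Let $z'$ be the result. The step at $v$ costs at most $3\pi_v$ in size. Hence $w(P)+\lambda w(z')$ is at least
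$$\Phi=w(P)+\lambda\Big(w(y)-3\sum_v\pi_v\Big),$$
and $\mathbb E\Phi$ is at least the bound in the lemma.

**Derandomization:** After expanding the squares, $\Phi$ has polynomially many terms. Each is a rational coefficient times the indicator that specified marks have specified values. Its conditional expectation, given any partial marking, is therefore computable in polynomial time. Fix the marks one at a time without decreasing that expectation. $\blacksquare$

**Proof of Theorem 4.** We may assume that $\gamma$ is rational.

**Rounding a thin exchange:** Fix a rational $\delta\in(0,\frac1{10}]$, put $q=1-\delta$, and define
$$\lambda_j(\theta)=\max\{0,\ (1-3\delta)(1-q^j)-6j\theta\}.$$
We claim that, for each fixed $j$, a $\theta^2$-thin fractional exchange $z$ can be rounded in polynomial time to an exchange in its support of size at least $\lambda_j(\theta)w(z)$.

The case $j=0$ is trivial. For the inductive step, apply Lemma 1 with $x=z$ and $\lambda=\lambda_j(\theta/q)$, and round $z'$ by induction. Together with $P$, this gives an exchange whose size is at least $w(z)$ times
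$$\delta(1-3\delta)+q\lambda_j(\theta/q)-6\theta\ \ge\ (1-3\delta)(1-q^{j+1})-6(j+1)\theta.$$
This proves the claim.

Choose $\delta=\gamma/12$, then $j$ with $q^j\le\gamma/4$, and then $\theta=\gamma/(48j)$. These choices give $\lambda_j(2\theta)\ge1-3\gamma/4$ and $6\theta\le\gamma/4$. Set $T=\lceil\theta^{-2}\rceil$.

**Combination:** Let $z$ be the average of the indicator vectors of the $T$ exchanges. It is a fractional exchange of size $a$. It is $\theta^2$-thin because the exchanges are separated. By linear programming, compute a fractional exchange $x$ of maximum size, so that $w(x)\ge\mathrm{OPT}$.

Apply Lemma 1 to $x$ and $z$, now with $\frac1{24}$ in place of $\delta$ and with $\lambda=1-3\gamma/4$. The resulting $z'$ is $(2\theta)^2$-thin, so it rounds to an exchange of size at least $\lambda w(z')$. The union of this exchange with $P$ has size at least
$$\tfrac1{24}\cdot\tfrac78\,\mathrm{OPT}+\big(1-\tfrac{3\gamma}4\big)\big(\tfrac{23}{24}-6\theta\big)a\ \ge\ \tfrac7{192}\,\mathrm{OPT}+\big(\tfrac{23}{24}-\gamma\big)a.\qquad\blacksquare$$

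## 5 Algorithm II via repeated clearing

**Theorem 5.** *There is an absolute constant $\epsilon_0>0$ such that Max-Size-3-Exchange has a deterministic polynomial-time algorithm with ratio $\frac43-\epsilon_0$. The same holds for covering the most vertices by disjoint members of any given family of sets of size 2 or 3.*

**Proof.** Take $T$ from Theorem 4 with $\gamma=10^{-3}$, and put $\epsilon_0=10^{-3}\cdot6^{-T}$.

**Construction:** Let $\mathcal C_1=\mathcal C$. For $t=1,\dots,T$, do the following.

1. Run Algorithm I on $\mathcal C_t$ with $\epsilon=\epsilon_0$, and call its output $A_t$.
2. Let $\mathcal C_{t+1}$ consist of the cycles of $\mathcal C_t$ that do not overlap $A_t$.

In a digraph, step 2 deletes every arc whose two ends lie on the same cycle of $A_t$.

The exchanges $A_1,\dots,A_T$ are separated. Apply Theorem 4 to them in the original instance $\mathcal C$, obtaining an exchange $B$. Return the largest of $A_1,\dots,A_T,B$. Since $T$ and $\epsilon_0$ are constants, the running time is polynomial.

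**Loss from the deletions:** Write $W=\mathrm{OPT}$. We show that the output has size at least $(\frac34+\epsilon_0)W$. We may assume that $w(A_t)\le(\frac34+\epsilon_0)W$ for every $t$.

Fix an optimal exchange $O$. Put $O_t=O\cap\mathcal C_t$ and $\Delta_t=W-w(O_t)$. Theorem 3, applied in $\mathcal C_t$, gives
$$2\,\mathrm{ov}(O_t,A_t)\le(4+\epsilon_0)\big(\tfrac34+\epsilon_0\big)W-3(W-\Delta_t)\le5\epsilon_0W+3\Delta_t.$$
Each deleted cycle has size at most 3, so
$$\Delta_{t+1}\le\Delta_t+3\,\mathrm{ov}(O_t,A_t)\le\tfrac{11}2\Delta_t+\tfrac{15}2\epsilon_0W.$$
Thus $\Delta_{t+1}+2\epsilon_0W\le6(\Delta_t+2\epsilon_0W)$. Since $\Delta_1=0$, for all $t\le T$ we have
$$\Delta_t+2\epsilon_0W\le6^T\epsilon_0W=10^{-3}W.$$

**Approximation ratio:** By Theorem 3 again, every run satisfies
$$w(A_t)\ge\frac{3(W-\Delta_t)}{4+\epsilon_0}\ge\tfrac34W-\Delta_t-\epsilon_0W\ge0.749\,W.$$
Theorem 4 now gives
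$$w(B)\ge\Big(\tfrac7{192}+\big(\tfrac{23}{24}-0.001\big)\cdot0.749\Big)W\ge0.753\,W\ge\big(\tfrac34+\epsilon_0\big)W.$$
The ratio is therefore at most $(\frac34+\epsilon_0)^{-1}\le\frac43-\epsilon_0$. $\blacksquare$

When all sets have size 3, the size of an exchange is three times its cardinality. This gives the following special case.

**Corollary 1.** *Unweighted 3-set packing, maximum 3-dimensional matching, and vertex-disjoint triangle packing in graphs or digraphs have deterministic polynomial-time algorithms with ratio $\frac43-\epsilon_0$.*

## 6 Conclusion and future work

Deleting the arcs of a solution and clearing again improves the worst-case guarantee of local search. Table 1 lists the resulting ratios together with the earlier ones quoted in the introduction.

**Table 1: Approximation ratios for Max-Size-3-Exchange.**

| Method | Ratio | Source |
|---|---|---|
| Greedy | $3$ | Luo et al., 2016 |
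| Reduction to unweighted 3-set packing | $16/9+\epsilon$ | Maiti and Dey, 2022 |
| Weighted 3-set packing | below $\sqrt3$ | Tong and Xu, 2026 |
| Local search | $4/3+\epsilon$ | Theorem 3 |
| Repeated clearing | $4/3-\epsilon_0$ | Theorem 5 |

Our proof takes $T$ between $10^{19}$ and $10^{20}$, and $\epsilon_0$ is exponentially small in $T$. The combination step itself gains at least $0.003\,\mathrm{OPT}$ over $\frac34\mathrm{OPT}$. The exponential loss comes from the recurrence for $\Delta_t$, and avoiding it is the natural route to a substantial constant. It also remains to extend the method to arc weights and to longer cycles, both of which require a counterpart of Theorem 3.
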